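\documentclass[letterpaper, 11pt, reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{defin}[thm]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\del}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\pv}{p.v.}

\begin{document}
\title{Maximal Steklov-Neumann eigenvalues of even index on the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{31A25, 35P15, 35R35, 49R05}
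\keywords{Steklov-Neumann eigenproblem, weighted Steklov eigenvalues, Hersch-Payne-Schiffer inequality, thin obstacle problem}

\begin{abstract}
Let $\lambda_k(\rho)$ be the $k$-th non-trivial Steklov eigenvalue of the unit disk with a boundary density $0\le\rho\le1$ of mean $\alpha\in(0,1)$. Its maximum over $\rho$ equals the supremum of the $k$-th Steklov-Neumann eigenvalue over Steklov sets of length $2\pi\alpha$, and was known exactly only for $k=1$. For even $k$, Kao, Osting, Tan, and Viator conjectured that the maximizer is unique up to rotation, consists of $k$ copies of one profile, and has a simple eigenvalue. We decide this conjecture for all even $k$ and all $\alpha\in(0,1)$. There is a threshold $\alpha_*\in(2/15,1/3)$, independent of $k$, such that the conjecture is true for $\alpha>\alpha_*$ and false for $\alpha\le\alpha_*$. For $\alpha\ge\alpha_*$, we obtain the maximum and the maximizer from a thin obstacle problem on a half-strip, and the maximum is exactly proportional to $k$.
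\end{abstract}

\maketitle

\section{Introduction}
Let $\D\subset\R^2$ be the unit disk, with boundary $\Gamma=\R/2\pi\Z$. Given a measurable set $\Gamma_S\subset\Gamma$ of positive length, the Steklov-Neumann (S-N) eigenproblem is
\begin{equation}\label{e:SN}
\Delta u=0 \ \text{ in }\D,\qquad \del_nu=\sigma u \ \text{ on }\Gamma_S,\qquad \del_nu=0 \ \text{ on }\Gamma\setminus\Gamma_S.
\end{equation}
We list its eigenvalues with multiplicity as $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots$. For $\alpha\in(0,1)$, we are interested in
\[
\sigma_{k,\alpha}^{\triangle}=\sup_{\abs{\Gamma_S}=2\pi\alpha}\sigma_k(\Gamma_S).
\]
The problem of finding this value is due to N.~Nigam \cite[Problem 4.1]{AimPL}.

\subsection*{Weighted Steklov eigenvalues and earlier work}
Replacing the indicator function of $\Gamma_S$ by a density in
\[
\calA_\alpha=\Big\{\rho\in L^\infty(\Gamma)\colon 0\le\rho\le1,\ \int_\Gamma\rho\,d\theta=2\pi\alpha\Big\}
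\]
leads to the eigenproblem $\Delta u=0$ in $\D$, $\del_nu=\lambda\rho u$ on $\Gamma$, with eigenvalues $0=\lambda_0(\rho)<\lambda_1(\rho)\le\cdots$, and to the relaxed problem
\begin{equation}\label{e:Max}
\lambda_{k,\alpha}^{\triangle}=\max_{\rho\in\calA_\alpha}\lambda_k(\rho).
\end{equation}
The Hersch-Payne-Schiffer inequality \cite{HPS,GP} states that
\begin{equation}\label{e:HPS}
\lambda_k(\rho)\le k/\alpha,\qquad \rho\in\calA_\alpha.
\end{equation}
It makes no use of the constraint $\rho\le1$.

In \cite{KOTV}, Kao, Osting, Tan, and Viator proved that the maximum in \eqref{e:Max} is attained and equals $\sigma_{k,\alpha}^\triangle$, and they derived optimality conditions. Their theorem on the disk \cite[Theorem 1.7]{KOTV} gives a maximizer for $k=1$, namely $\rho=\alpha$, by Weinstock's inequality \cite{Weinstock}. For $k\ge2$, it gives first-order information at the constant density and at $\alpha=1$. In \cite{KM}, Kao and Mohammadi studied densities with positive lower and upper bounds and showed that maximizers need not be bang-bang. In \cite{Sun}, Sun proved that every maximizer of \eqref{e:Max} is positive and H\"older continuous, and that it is convex on the arcs where $\rho<1$ if the eigenvalue is simple. For fixed $k$ and $\alpha\to1$, Sun also found the multiplicity and, for even $k$, the asymptotics of $\lambda_{k,\alpha}^\triangle$. These three papers treat minimization as well, which we do not consider. To our knowledge, \eqref{e:Max} has not been solved for any $k\ge2$ and $\alpha\in(0,1)$.

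We say that $\rho$ has \emph{$k$ cells} if it is $2\pi/k$-periodic and a period consists of one arc on which $\rho=1$ and one arc on which $0<\rho<1$ a.e. For even $k$, \cite[Conjecture 1.6(2)]{KOTV}, which is based on computations, makes the following assertion.
\begin{itemize}
\item[(C)] The maximizer in \eqref{e:Max} is unique up to rotation, it has $k$ cells, it is convex on the arcs where it is less than one, and its $k$-th eigenvalue is simple.
\end{itemize}

\subsection*{Main results}
Our results are expressed in terms of a thin obstacle problem that does not depend on $k$.

\begin{defin}\label{d:cell}
For a bounded open interval $J$, let $X(J)$ be the space of functions in $H^1(J\times(0,\infty))$ that vanish on the two vertical sides. Put
\[
D(u)=\iint\abs{\nabla u}^2dx\,dy,\qquad F_J(u)=D(u)+\int_J\big(1-u(x,0)^2\big)\,dx.
\]
The \emph{cell problem} of width $\beta>0$ is
\begin{equation}\label{e:cell}
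E(\beta)=\min\big\{F_{(0,\beta)}(u)\colon u\in X(0,\beta),\ 0\le u\le1\big\}.
\end{equation}
Lemma~\ref{l:cell} shows that the minimizer $u_\beta$ is unique for $\beta>\pi$, and that for $\alpha\in(0,1)$ there is a unique $\beta_\alpha>\pi$ with $E(\beta_\alpha)=\alpha\beta_\alpha$. Let $\rho_\beta(x)=-\del_yu_\beta(x,0)/u_\beta(x,0)$, extended $\beta$-periodically, and define $\rho_{k,\alpha}\in\calA_\alpha$ by
\[
\rho_{k,\alpha}(\theta)=\rho_{\beta_\alpha}\Big(\frac{k\beta_\alpha}{2\pi}\,\theta\Big).
\]
\end{defin}

By Lemma~\ref{l:shape}, $\rho_{k,\alpha}$ is continuous, has $k$ cells, and is strictly convex on the arcs where it is less than one. Our first result holds for every $\alpha$.

\begin{thm}(Upper bound)\label{t:bound}
For every even $k\ge2$, $\alpha\in(0,1)$, and $\rho\in\calA_\alpha$,
\[
\lambda_k(\rho)\le\frac{k\beta_\alpha}{2\pi}.
\]
Equality can hold only if $\rho$ is a rotation of $\rho_{k,\alpha}$.
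\end{thm}

Theorem~\ref{t:bound} is proven in Section~\ref{s:bound}. The next theorem determines exactly when it is sharp.

\begin{thm}(Maximizers)\label{t:main}
There exists $\alpha_*\in(\frac2{15},\frac13)$ such that the following hold for every even $k\ge2$.
\begin{enumerate}
\item (Solution) If $\alpha_*\le\alpha<1$, then $\rho_{k,\alpha}$ is the unique maximizer in \eqref{e:Max} up to rotation, and
\[
\sigma_{k,\alpha}^\triangle=\lambda_{k,\alpha}^\triangle=\frac{k\beta_\alpha}{2\pi}=\frac k2\,\lambda_{2,\alpha}^\triangle.
\]
\item (Multiplicity) The eigenvalue $\lambda_k(\rho_{k,\alpha})$ is simple if $\alpha_*<\alpha<1$ and multiple if $\alpha=\alpha_*$.
\item (Small $\alpha$) If $0<\alpha<\alpha_*$, then $\lambda_{k,\alpha}^\triangle<k\beta_\alpha/2\pi$, and no density with $k$ cells and a simple $k$-th eigenvalue is a maximizer.
\end{enumerate}
In particular, for $\alpha\in(0,1)$, the assertion \textup{(C)} is true if and only if $\alpha>\alpha_*$.
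\end{thm}

Theorem~\ref{t:main} is proven in Section~\ref{s:threshold}. Parts (1) and (2) cover the value $\alpha=1/2$ used for the maximizers displayed in \cite{KOTV}. For this value, the elementary estimate \eqref{e:Eupper} gives $\lambda_{k,1/2}^\triangle<1.47\,k$ for even $k$. The computations in \cite{KOTV} give about $1.46\,k$, whereas \eqref{e:HPS} gives $2k$. We also obtain the growth rate along all indices, which was observed numerically in \cite[Section 5]{KOTV}.

\begin{cor}(Odd indices)\label{c:odd}
If $\alpha_*<\alpha<1$ and $k$ is odd, then $\frac k2\lambda_{2,\alpha}^\triangle<\lambda_{k,\alpha}^\triangle<\frac{k+1}2\lambda_{2,\alpha}^\triangle$. Hence $\lambda_{k,\alpha}^\triangle/k\to\frac12\lambda_{2,\alpha}^\triangle$ as $k\to\infty$.
\end{cor}

We do not identify the maximizers for odd $k\ge3$ or for $\alpha<\alpha_*$.

Several ingredients of the proofs have classical origins. The reduction of a higher extremal eigenvalue to a single cell goes back to Krein's work on strings of bounded density \cite{Krein}, and Giuliani, Lebowitz, and Lieb \cite{GLL} obtained periodic minimizers of a nonlocal energy by cutting profiles at their zeros. In our problem, cutting the disk into $k$ sectors bounds only $\lambda_{k-1}$. We gain the missing index by moving the sectors around the disk and using a parity argument, in the spirit of the topological lower bounds for even-dimensional widths of periodic classes; see \cite{Pinkus}. The threshold $\alpha_*$ is the point at which a second eigenvalue crosses the one produced by the cell problem. To show that it crosses only once, we use invariant cones as in \cite{KR} and a conformal balancing of test functions as in \cite{Weinstock,GP}.

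\subsection*{Outline}
In Section~\ref{s:cell}, we study the cell problem. In Section~\ref{s:disk}, we prove Theorem~\ref{t:bound} and reduce (C) to a spectral condition on one cell. In Section~\ref{s:threshold}, we show that this condition has a single threshold and prove Theorem~\ref{t:main} and Corollary~\ref{c:odd}. Appendix~\ref{a:sixteen} contains the estimate that gives $\alpha_*<1/3$.

\section{Analysis of the cell problem}\label{s:cell}
On the upper half-plane we have $\del_n=-\del_y$. We use the same letter for a function and its trace on $y=0$, and we extend elements of $X(J)$ by zero unless stated otherwise. For $0\le\rho\le1$, let $Q_\rho(u)=D(u)-\int\rho u^2\,dx$. Then
\begin{equation}\label{e:identity}
F_J(u)=Q_\rho(u)+\int_J\rho\,dx+\int_J(1-\rho)(1-u^2)\,dx,\qquad u\in X(J).
\end{equation}

The norm $D^{1/2}$ is equivalent to the $H^1$ norm on $X(J)$, and the trace map into $L^2(J)$ is compact. In particular, \eqref{e:cell} has a minimizer. For $\rho\not\equiv0$ on $J$, put
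\[
\tau_\rho(J)=\max_{u\in X(J)\setminus\{0\}}\frac{\int_J\rho u^2\,dx}{D(u)},
\]
and put $\tau_\rho(J)=0$ otherwise. Separation of variables gives $\tau_\rho(J)\le\tau_1(J)=\abs J/\pi$.

If $\psi$ attains this maximum, so does $\abs\psi$, which is therefore harmonic and positive in the half-strip. Thus the maximizer is unique up to a factor, and we call a positive one a \emph{ground state}. Its trace is positive on $J$, because the Neumann-to-Dirichlet map has a positive kernel: for $J=(0,\pi)$, it is $\frac1\pi\log\abs{\sin\frac{x+x'}2/\sin\frac{x-x'}2}$. By orthogonality, any nonzero harmonic $u\ge0$ in $X(J)$ with $\del_nu=\rho u$ is a ground state. In that case $Q_\rho\ge0$ on $X(J)$, with equality only for multiples of $u$.

\begin{lem}\label{l:cell}
The cell problem has the following properties.
\begin{enumerate}
\item[(a)] $E$ is concave, $E(\beta)=\beta$ for $\beta\le\pi$, and $E(\beta)/\beta$ decreases strictly from $1$ to $0$ on $[\pi,\infty)$. Moreover,
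\begin{equation}\label{e:Eupper}
E(\beta)\le\frac4\pi\Big(\log\frac\beta3+\frac52\Big),\qquad\beta\ge\pi.
\end{equation}
\item[(b)] For $\beta>\pi$, the minimizer $u_\beta$ is unique and harmonic. It satisfies $\del_nu_\beta=\rho_\beta u_\beta$, where $0\le\rho_\beta\le1$, $\rho_\beta=1$ on $\{u_\beta<1\}$, and $\int_0^\beta\rho_\beta\,dx=E(\beta)$.
\item[(c)] If $\beta>\pi$, $0\le\rho\le1$, and $Q_\rho\ge0$ on $X(0,\beta)$, then $\int_0^\beta\rho\,dx\le E(\beta)$, with equality only for $\rho=\rho_\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
{\bf (a)} The function $g(\beta)=E(\beta)-\beta$ is the minimum of $Q_1$ over the admissible functions in \eqref{e:cell}. It is nonincreasing, zero for $\beta\le\pi$, and negative for $\beta>\pi$. Let $u$ be a minimizer, let $0<h<\beta$, and put $v(x,y)=u(x-h,y)$. Then $\max(u,v)\in X(0,\beta+h)$ and $\min(u,v)\in X(h,\beta)$, and the values of $Q_1$ at these two functions add up to $2g(\beta)$. Hence $g(\beta+h)+g(\beta-h)\le2g(\beta)$, and the monotone function $g$ is concave. It follows that $g(\beta)/(\beta-\pi)$ is negative and nonincreasing for $\beta>\pi$, so $g(\beta)/\beta$ is strictly decreasing there.

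For \eqref{e:Eupper}, use the harmonic function in $X(0,\beta)$ with trace $\min\{1,\pi x/3,\pi(\beta-x)/3\}$. Its boundary term equals $4/\pi$. With $a=3/\beta$, the expansion $\log\abs{\cot(t/2)}=2\sum_{n\text{ odd}}n^{-1}\cos nt$ shows that its Dirichlet integral is
\[
\frac1{\pi a^2}\int_{-a}^a\int_{-a}^a\log\abs{\cot\frac{t-t'}2}dt\,dt'\le\frac1{\pi a^2}\int_{-a}^a\int_{-a}^a\log\frac2{\abs{t-t'}}\,dt\,dt'=\frac4\pi\Big(\frac32-\log a\Big).
\]
This proves \eqref{e:Eupper}, and hence $E(\beta)/\beta\to0$.

{\bf (b)} Let $u$ be a minimizer. It also minimizes $D(v)+\int(1-v^2)_+\,dx$ over all of $X(0,\beta)$, since replacing $v$ by $\min(\abs v,1)$ does not increase this functional. The one-sided derivatives in the directions $\pm\varphi$ give
\[
-\int_{\{u=1\}}\varphi_-\,dx\le\iint\nabla u\cdot\nabla\varphi\,dx\,dy-\int_{\{u<1\}}u\varphi\,dx\le\int_{\{u=1\}}\varphi_+\,dx,\qquad\varphi\in X(0,\beta).
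\]
By $L^1$--$L^\infty$ duality, $u$ is harmonic and $\del_nu=\rho u$ for some $0\le\rho\le1$ with $\rho=1$ on $\{u<1\}$. Since $E(\beta)<\beta$, we have $u\ne0$, so $u$ is a ground state. By \eqref{e:identity}, $\int_0^\beta\rho\,dx=E(\beta)<\beta$, and so $\{u=1\}$ has positive length. If $v$ is another minimizer, \eqref{e:identity} gives $Q_\rho(v)\le0$, so $v$ is a multiple of $u$. Both have maximum one, so $v=u$.

{\bf (c)} By \eqref{e:identity}, $E(\beta)\ge Q_\rho(u_\beta)+\int_0^\beta\rho\,dx\ge\int_0^\beta\rho\,dx$. Equality forces $Q_\rho(u_\beta)=0$, and hence $\rho u_\beta=\del_nu_\beta=\rho_\beta u_\beta$.
\end{proof}

Let $\beta>\pi$. By Steiner symmetrization and uniqueness, $u_\beta$ is symmetric about $x=\beta/2$ and nondecreasing in $x$ on $(0,\beta/2)$. Let $\tilde u_\beta$ be its harmonic extension to the half-plane by odd reflections, so that $\tilde u_\beta(x+\beta,y)=-\tilde u_\beta(x,y)$. We rescale the cell to width $\pi$ by setting
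\[
b=\beta/\pi,\qquad U(\theta)=\tilde u_\beta(b\theta,0),\qquad\mu(\theta)=\mu_\beta(\theta)=b\,\rho_\beta(b\theta).
\]
Then $HU'=\mu U$, where $H$ is the periodic Hilbert transform with $H\cos=\sin$. By the M.~Riesz theorem, $U'\in L^q$ for all $q<\infty$; in particular, $U$ is continuous. Since $U$ is odd and symmetric about $\pi/2$, the equation can be written on $(0,\pi/2)$ as
\[
U=K(\mu U),\qquad Kf(\theta)=\frac1\pi\int_0^{\pi/2}\log\abs{\frac{\sin t+\sin\theta}{\sin t-\sin\theta}}f(t)\,dt,
\]
where $K$ maps $\sin n\theta$ to $n^{-1}\sin n\theta$ for odd $n$. We record the derivative of this equation, which holds a.e., together with an elementary identity:
\begin{equation}\label{e:pv}
U'(\theta)=\frac{2\cos\theta}\pi\pv\int_0^{\pi/2}\frac{\mu(t)U(t)\sin t}{\sin^2t-\sin^2\theta}\,dt,\qquad\pv\int_0^{\pi/2}\frac{dt}{\sin^2t-\sin^2\theta}=0.
\end{equation}

The continuity and convexity statements in the next lemma parallel those for maximizers in \cite[Section 4]{Sun}. We prove them directly, since $\rho_{k,\alpha}$ is not always a maximizer.

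\begin{lem}\label{l:shape}
There is $\ell\in(0,\pi/2)$ such that $U$ increases strictly from $0$ to $1$ on $[0,\ell]$ and $U=1$ on $[\ell,\pi-\ell]$. Let $t(\cdot)\colon[0,1]\to[0,\ell]$ be the inverse function.
\begin{enumerate}
\item[(a)] We have $\mu=b$ on $(-\ell,\ell)$, and
\begin{equation}\label{e:mu}
\mu(\theta)=\frac2\pi\int_0^1\frac{\sin\theta\cos t(h)}{\sin^2\theta-\sin^2t(h)}\,dh,\qquad\ell<\theta<\pi-\ell.
\end{equation}
On the latter interval, $\mu$ is strictly convex and $0<\mu<b$. On $(0,\pi/2)$, $\mu$ is nonincreasing.
\item[(b)] $U/\sin$ is nonincreasing on $(0,\pi/2)$, so that $\sin t(h)\le h\sin\ell$. The density $\mu$ is continuous.
\item[(c)] We have $1\le b\sin\ell\le4/\pi$. Moreover, $\mu(\theta)\ge2/(\pi\sin\theta)$ whenever $\sin\theta\ge1/b$, and
\begin{equation}\label{e:Elower}
E(\beta)\ge2+\frac4\pi\arcosh b.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
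The set $\{U=1\}\cap(0,\pi)$ is an interval $[\ell,\pi-\ell]$ of positive length. On $(0,\ell)$, the boundary condition is a Robin condition with constant coefficient. There $U$ is real analytic, nondecreasing, and nonconstant, and hence strictly increasing.

{\bf (a)} Since $U'(t+\pi)=-U'(t)$, for $\ell<\theta<\pi-\ell$ we have
\[
\mu(\theta)=HU'(\theta)=\frac1\pi\int_{-\ell}^\ell\frac{U'(t)}{\sin(\theta-t)}\,dt.
\]
This function is positive, strictly convex, and symmetric about $\pi/2$. As $\mu\le b$, it follows that $\mu<b$ on this interval and that $\mu$ is nonincreasing on $(0,\pi/2)$. Pairing $t$ with $-t$ and substituting $h=U(t)$ gives \eqref{e:mu}.

{\bf (b)} Let $\mathcal C\subset L^2(0,\pi/2)$ be the closed cone of functions $f\ge0$ with $f/\sin$ nonincreasing. The function $\gamma(r)=\frac r\pi\log\abs{\frac{r+1}{r-1}}$ increases on $(0,1)$ and decreases on $(1,\infty)$. Using $K\sin=\sin$, we find
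\[
\frac{K(\one_{(0,a)}\sin)(\theta)}{\sin\theta}=\int_0^a\gamma\Big(\frac{\sin t}{\sin\theta}\Big)dt=1-\int_a^{\pi/2}\gamma\Big(\frac{\sin t}{\sin\theta}\Big)dt.
\]
The first expression is nonincreasing for $\theta\ge a$, and the second is nonincreasing for $\theta\le a$. By superposition, $K$ preserves $\mathcal C$. By (a), so does $f\mapsto K(\mu f)$. The latter operator is compact, self-adjoint, and nonnegative on $L^2(\mu\,d\theta)$. Its largest eigenvalue is $1$, which is simple with eigenfunction $U$. Its iterates applied to $\sin$ therefore converge to a positive multiple of $U$, and so $U\in\mathcal C$.

Consequently, $\zeta=\mu U/\sin$ is nonincreasing, and \eqref{e:pv} gives
\[
0\le\frac{U'(\theta)}{\cos\theta}=\zeta(\theta)-\frac2\pi\int_0^{\pi/2}\sin^2t\,\abs{\frac{\zeta(t)-\zeta(\theta)}{\sin^2t-\sin^2\theta}}dt\qquad\text{a.e.}
\]
If $\mu$ had a jump at $\ell$, the right side would tend to $-\infty$ as $\theta\to\ell$. Hence $\mu$ is continuous.

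{\bf (c)} Let $\omega(t)=(\sin^2\ell-\sin^2t)_+^{1/2}$ for $\abs t\le\pi/2$, and let $\omega(t+\pi)=-\omega(t)$. Consider $(\sin^2\ell-\sin^2z)^{1/2}+i\sin z$ on the upper half-plane, with the branch of the root that is positive on the imaginary axis. This function is holomorphic, decays as $\operatorname{Im}z\to\infty$, and has real part $\omega$ on the real line. Thus $H\omega=\sin$ on $(-\ell,\ell)$. Since $\omega'\in L^q$ for $q<2$ and $H$ is antisymmetric,
\[
\int_{-\ell}^\ell U'\cos t\,dt=\int_{-\ell}^\ell U'H\omega'\,dt=-b\int_{-\ell}^\ell U\omega'\,dt=b\int_{-\ell}^\ell U'\omega\,dt.
\]
That is, $\int_0^1\cos t(h)\,dh=b\int_0^1\omega(t(h))\,dh$. The inequality $\omega\le\sin\ell\cos t$ gives $b\sin\ell\ge1$. By (b), $\omega(t(h))\ge\sqrt{1-h^2}\,\sin\ell$, which gives $b\sin\ell\le4/\pi$.

As $\sin^2\theta-\sin^2t\le\sin^2\theta\cos^2t$, \eqref{e:mu} gives $\mu\ge2/(\pi\sin\theta)$ on $(\ell,\pi/2]$. The same bound is clear on $[\theta_0,\ell]$, where $\theta_0=\arcsin(1/b)$. Therefore
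\[
E(\beta)=2\int_0^{\pi/2}\mu\,d\theta\ge2b\theta_0+\frac4\pi\log\cot\frac{\theta_0}2\ge2+\frac4\pi\arcosh b.\qedhere
\]
\end{proof}

When we compare two widths $\beta_1$ and $\beta_2$, a subscript $i$ marks the objects associated with $\beta_i$.

\begin{lem}\label{l:slide}
If $\pi<\beta_1<\beta_2$, then $b_2\ell_2\le b_1\ell_1$, $t_2\le t_1$, and $h\mapsto\cos t_2(h)/\cos t_1(h)$ is nondecreasing.
\end{lem}

\begin{proof}
Put $x_i(h)=b_it_i(h)$. The functions $\min(u_1,u_2)$ and $\max(u_1,u_2)$ are admissible for the widths $\beta_1$ and $\beta_2$, and their energies add up to $E(\beta_1)+E(\beta_2)$. By uniqueness, $u_1\le u_2$, so $x_1\ge x_2$. This gives the first two claims.

We next show that $x_1-x_2$ is nondecreasing. Otherwise, there are $0<h<h'<1$ and $a>0$ with
\[
x_1(h')-x_2(h')<a<x_1(h)-x_2(h).
\]
Let $v(x,y)=u_2(x-a,y)$ and $z=u_1-v$. The function $z$ is continuous on the closed half-plane, and its signs at the boundary points $a/2<x_1(h)<x_1(h')<\beta_1$ are $+,-,+,-$. By the Jordan curve theorem, the sets $\{z>0\}$ and $\{z<0\}$ in the open half-plane cannot both be connected. Now $z>0$ for $0<x\le a$, $z<0$ for $\beta_1\le x<a+\beta_2$, and $z=0$ for $x\notin(0,a+\beta_2)$. Hence some component $\Omega$ of $\{z\ne0\}$ lies in $(a,\beta_1)\times(0,\infty)$, and $z\one_\Omega\in X(a,\beta_1)$. Exchanging $u_1$ and $v$ on $\Omega$ gives two admissible functions with the same total energy. This contradicts the uniqueness of $u_1$.

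It follows that $t_1-t_2=(x_1-x_2)/b_1+(1/b_1-1/b_2)x_2$ is nonnegative and nondecreasing. Hence so is $\log(\cos t_2/\cos t_1)=\int_0^{t_1-t_2}\tan(t_2+s)\,ds$.
\end{proof}

\section{Analysis of maximal eigenvalues for the disk}\label{s:disk}
Given $L>0$, the map $x+iy\mapsto e^{2\pi i(x+iy)/L}$ identifies $H^1(\D)$ with the space of $L$-periodic functions on the upper half-plane that have finite Dirichlet integral over a period. We regard $\rho$ as an $L$-periodic function of $x$, and we take the integrals in $Q_\rho$ over a period. The eigenvalues in these coordinates are
\[
\hat\lambda_j=2\pi\lambda_j(\rho)/L.
\]
If $\abs J\le L$, periodic extension embeds $X(J)$ in this space.

\subsection{Moving partitions and proof of Theorem~\ref{t:bound}}\label{s:bound}

\begin{proof}[Proof of Theorem~\ref{t:bound}.]
Choose $L=2\pi\lambda_k(\rho)$, so that $\hat\lambda_k=1$, and put $\beta=L/k$. Assume that $\beta\ge\beta_\alpha$, so that $\alpha\beta\ge E(\beta)$. We must show that $\beta=\beta_\alpha$ and that $\rho$ is a translate of $\rho_\beta$.

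\vspace{2mm}
\noindent\emph{Step 1: starting from any point, $k$ intervals with $\tau_\rho=1$ fit in a period.}
By concavity, there is an affine function with $E(s)\le c+\kappa s$ for all $s>0$ and with equality at $s=\beta$. The function $c+\kappa s-s$ is nonnegative at $s=\pi$ and negative at $s=\beta$. It is therefore positive for $0\le s<\pi$; in particular, $c>0$. For every $x$,
\[
\int_x^{x+L}(\rho-\kappa)=k(\alpha-\kappa)\beta\ge kc.
\]
Let $S(x)$ be the first point to the right of $x$ with $\int_x^{S(x)}(\rho-\kappa)=c$. Then $S^j(x)$ is the first point at which this integral reaches $jc$, so $S^k(x)\le x+L$. For $J=(x,S(x))$, we have
\[
\abs J\ge\int_J\rho=c+\kappa\abs J\ge E(\abs J).
\]
The first inequality forces $\abs J\ge\pi$. Hence the cell problem on $J$ has a nonzero minimizer $u$; if $\abs J=\pi$, we take a translate of $e^{-y}\sin x$. By \eqref{e:identity}, $Q_\rho(u)\le E(\abs J)-\int_J\rho\le0$, so $\tau_\rho(J)\ge1$.

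Where it is positive, $\tau_\rho(J)$ increases strictly with $J$, because ground states are positive. Furthermore, $\tau_\rho(J)$ and the trace in $L^2(\R)$ of the normalized ground state depend continuously on the endpoints of $J$. Indeed, after a similarity onto a fixed half-strip, the weight is weak$^*$ continuous in the endpoints. The associated operator is then norm continuous by compactness of the trace, and its largest eigenvalue is simple.

It follows that there is a unique $T(x)\in(x,S(x)]$ with $\tau_\rho(x,T(x))=1$, and that $T$ is continuous and increasing. We have
\begin{equation}\label{e:T}
T(x+L)=T(x)+L,\qquad T^k(x)\le x+L.
\end{equation}
Let $\psi_x$ be the ground state on $(x,T(x))$ with $D(\psi_x)=1$, extended periodically. Then $Q_\rho(\psi_x)=0$ and $\psi_{x+L}=\psi_x$.

\vspace{2mm}
\noindent\emph{Step 2: the parity argument.}
Let $\phi_0,\dots,\phi_{k-1}$ be orthonormal eigenfunctions for $\hat\lambda_0,\dots,\hat\lambda_{k-1}$, and consider the continuous function
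\[
W(x_1,\dots,x_k)=\det\Big(\int_0^L\rho\,\phi_{i-1}\psi_{x_j}\,dx\Big)_{i,j=1}^k.
\]
We move $(x_1,\dots,x_k)$ first along $(s,T(s),\dots,T^{k-1}(s))$ for $0\le s\le T(0)$, and then along $(T(0),\dots,T^{k-1}(0),s)$ for $T^k(0)\le s\le L$. By \eqref{e:T}, the intervals $J_j=(x_j,T(x_j))$ remain pairwise disjoint modulo $L$. At the end of the path, the columns of the matrix have been permuted by a $k$-cycle. Since $k$ is even, this permutation is odd, so $W$ vanishes somewhere on the path.

At such a point, some nonzero combination $\psi=\sum_jc_j\psi_{x_j}$ is $\rho$-orthogonal to $\phi_0,\dots,\phi_{k-1}$. As the intervals are disjoint, $Q_\rho(\psi)=0$. Since $\hat\lambda_k=1$, the variational principle shows that $\psi$ is an eigenfunction. In particular, $\psi$ is harmonic in the whole half-plane.

\vspace{2mm}
\noindent\emph{Step 3: rigidity.}
The function $\psi$ cannot vanish on an open set. So all $c_j$ are nonzero, the closures of the $J_j$ cover a period, and the zero set of $\psi$ is the union of the vertical lines over their endpoints. By the reflection principle, $\psi$ is odd about each of these lines. Consequently, the lines are equally spaced, and $\rho=\del_n\psi/\psi$ is even about each endpoint. Thus $\abs{J_j}=\beta$ and $\int_{J_j}\rho=\alpha\beta\ge E(\beta)$ for all $j$. Since $\tau_\rho(J_j)=1$, Lemma~\ref{l:cell}(c) shows that $\alpha\beta=E(\beta)$ and that $\rho$ is a translate of $\rho_\beta$.
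\end{proof}

\subsection{The spectrum of the periodic density}
Let $\nu(\beta)$ be the first positive eigenvalue of the half-cell $(0,\beta/2)\times(0,\infty)$, with the condition $\del_n\varphi=\nu\rho_\beta\varphi$ on the bottom and Neumann conditions on both vertical sides. After rescaling, $\nu(\beta)=\nu[\mu_\beta]$, where
\begin{equation}\label{e:nu}
\nu[\mu]=\min\bigg\{D(\varphi)\colon\int_0^{\pi/2}\mu\varphi\,d\theta=0,\ \int_0^{\pi/2}\mu\varphi^2\,d\theta=1\bigg\}
\end{equation}
and $\varphi$ ranges over the functions of finite Dirichlet integral on $(0,\pi/2)\times(0,\infty)$. By even reflections, the eigenfunction for $\nu(\beta)$ extends to an even, $\beta$-periodic harmonic function $\tilde\varphi$ on the half-plane.

\begin{prop}\label{p:spectrum}
Let $\beta=\beta_\alpha$, $\rho=\rho_{k,\alpha}$, and $L=k\beta$.
\begin{enumerate}
\item[(a)] If $\nu(\beta)>1$, then $\hat\lambda_{k-1}<\hat\lambda_k=1<\hat\lambda_{k+1}$ for even $k$, and $\hat\lambda_k>1$ for odd $k$.
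\item[(b)] If $\nu(\beta)=1$ and $k$ is even, then $\hat\lambda_k=\hat\lambda_{k+1}=1$.
\item[(c)] If $\nu(\beta)<1$ and $k$ is even, then $\hat\lambda_k<1$.
\end{enumerate}
\end{prop}

\begin{proof}
First let $k$ be even. The complexified function space is the $Q_\rho$-orthogonal sum of the $k$ subspaces $V_\xi=\{v\colon v(x+\beta,y)=\xi v(x,y)\}$, where $\xi^k=1$. We claim that each $V_\xi$ contains an eigenfunction with eigenvalue less than one.

For $\xi\ne-1$, the function $\sum_{j\in\Z}\xi^ju_\beta(x-j\beta,y)$ belongs to $V_\xi$ and $Q_\rho$ vanishes on it. If $Q_\rho$ were nonnegative on $V_\xi$, this function would be an eigenfunction, but it is not harmonic across $x=0$. For $\xi=-1$, the function $\tilde u_\beta(x+\beta/2,y)$ has the same Dirichlet integral as $\tilde u_\beta$. It has a larger weighted norm, since on $(0,\beta/2)$ the density $\rho_\beta$ is nonincreasing, $u_\beta$ is nondecreasing, and neither is constant. So $Q_\rho$ is negative on it.

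This proves the claim, and hence $\hat\lambda_{k-1}<1$. If $\nu(\beta)<1$, then $V_1$ contains the two eigenfunctions $1$ and $\tilde\varphi$ with eigenvalues less than one, which gives (c).

Now let $k$ be arbitrary and $\nu(\beta)\ge1$. Let $v$ be a function on $C=(-\beta/2,\beta/2)\times(0,\infty)$ whose trace has $\rho$-mean zero. The contribution of $C$ to $Q_\rho(v)$ is the sum of the contributions of the even and odd parts of $v$. The first is nonnegative since $\nu(\beta)\ge1$. The second is nonnegative because the odd part, reflected evenly about $x=\beta/2$, belongs to $X(0,\beta)$. If $\nu(\beta)>1$, the sum vanishes only when $v$ is a multiple of $\tilde u_\beta$.

Imposing mean zero on each of the $k$ translates of $C$, we see that $Q_\rho\ge0$ on a subspace of codimension $k$. Hence $\hat\lambda_k\ge1$. For even $k$, $\tilde u_\beta$ is an eigenfunction with eigenvalue one, so $\hat\lambda_k=1$. If $\nu(\beta)=1$, then $\tilde\varphi$ is a second such eigenfunction, which gives (b).

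Finally, let $\nu(\beta)>1$ and let $V$ be the span of the eigenfunctions with eigenvalues at most one. If $v\in V$ satisfies the $k$ mean-zero conditions, then $Q_\rho(v)=0$, so $v$ is a multiple of $\tilde u_\beta$ on $C$. Being harmonic, it is a multiple of $\tilde u_\beta$ everywhere. Thus $\dim V\le k+1$. For odd $k$, $\tilde u_\beta$ is not $L$-periodic, so $\dim V\le k$. This proves (a).
\end{proof}

\subsection{Maximizers of the conjectured form}
We use the optimality condition for a \emph{simple} eigenvalue; see \cite[Theorem 1.4]{KOTV} and also \cite[Lemma 4.1]{Sun}. It states that if $\rho$ is a maximizer in \eqref{e:Max} and $\lambda_k(\rho)$ is simple, then the eigenfunction can be normalized so that, almost everywhere,
\begin{equation}\label{e:opt}
\abs u=1\ \text{ on }\{0<\rho<1\},\qquad\abs u\le1\ \text{ on }\{\rho=1\}.
\end{equation}

\begin{prop}\label{p:necessary}
Let $k$ be even. If a maximizer $\rho$ in \eqref{e:Max} has $k$ cells and $\lambda_k(\rho)$ is simple, then $\lambda_k(\rho)=k\beta_\alpha/2\pi$.
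\end{prop}

\begin{proof}
Choose $L=k\beta$ so that $\hat\lambda_k=1$. After a translation, $\rho=1$ on $I=(-l,l)+\beta\Z$ and $0<\rho<1$ a.e. elsewhere. The trace of the eigenfunction $u$ in \eqref{e:opt} has $u'\in L^2$, so it is continuous and equals $1$ or $-1$ on each interval complementary to $I$. By simplicity, $u(x+\beta,y)=\epsilon u(x,y)$ with $\epsilon=\pm1$.

We have $\del_nu=u-g$, where $g=(1-\rho)u$ is positive only where $u=1$ and negative only where $u=-1$. Hence $(g(x)-g(x'))(u(x)-u(x'))\ge0$ for a.e. $x,x'$. Every horizontal difference quotient $v$ of $u$ therefore satisfies $D(v)\le\int v^2\,dx\le\int(u')^2\,dx$, and so $w=\del_xu$ has finite Dirichlet integral.

Let $Y$ be the space of functions whose traces vanish outside $I$. Then $w\in Y$ and $\del_nw=w$ on $I$. Since $C_c^\infty(I)$ is dense in the traces of $Y$ in the $H^{1/2}$ norm, $w$ is $Q_\rho$-orthogonal to all of $Y$. Both $Y$ and the restriction of $Q_\rho$ to $Y$ are invariant under $x\mapsto-x$. Thus $\check w(x,y)=w(-x,y)$ also belongs to $Y$ and is $Q_\rho$-orthogonal to $Y$.

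Since $\hat\lambda_{k+1}>1$, a space on which $Q_\rho\le0$ has dimension at most $k+1$. If such a space lies in $Y$, its dimension is at most $k$, because we can adjoin the eigenfunction $u\notin Y$.

Regard $w$ as a function on $\D$, and let $Z\subset Y$ be the span of its restrictions to its nodal domains. The form $Q_\rho$ vanishes on $Z$, so there are at most $k$ nodal domains. On the other hand, the Fourier series of $w$ shows that it vanishes at the origin to order at least $k$ if $\epsilon=1$, and to order at least $k/2$ if $\epsilon=-1$. By the maximum principle, a nonzero harmonic function on $\D$ with a zero of order $n$ has at least $2n$ nodal domains. We conclude that $\epsilon=-1$ and $\dim Z=k$.

The form $Q_\rho$ also vanishes on $Z+\R\check w$, so $\check w\in Z$. By analyticity, $\check w$ is a multiple of $w$. As $\int_{-l}^lw\,dx=\pm2$, we get $\check w=w$. It follows that $u(x,y)+u(-x,y)$ is independent of $x$, and it vanishes because $\epsilon=-1$. So $u$ is odd about $x=0$ and even about $x=\beta/2$.

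In particular, $w$ vanishes on the lines $x\in\beta/2+\beta\Z$. Having only $k$ nodal domains, it has one sign for $\abs x<\beta/2$. After a change of sign, the restriction of $u$ to $0<x<\beta$ therefore belongs to $X(0,\beta)$ and satisfies $0\le u\le1$. It is a ground state, so $Q_\rho\ge0$ on $X(0,\beta)$. By \eqref{e:identity} and \eqref{e:opt},
\[
\alpha\beta=\int_0^\beta\rho\,dx=F_{(0,\beta)}(u)\ge E(\beta).
\]
Hence $\beta>\pi$, and Lemma~\ref{l:cell}(c) gives $\beta=\beta_\alpha$.
\end{proof}

\section{The threshold and proof of Theorem~\ref{t:main}}\label{s:threshold}
It remains to determine the sign of $\nu(\beta)-1$. The densities $\mu_\beta$ are not pointwise ordered, so we compare them after a conformal change of variable. For a positive continuous density $\mu$ on $[0,\pi/2]$, define $M$, $N$, and the increasing function $q\colon(0,N)\to\R$ by
\[
M(\theta)=\int_0^\theta\mu\,dt,\qquad N=M(\pi/2),\qquad q(M(\theta))=\log\tan\theta.
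\]
For $\mu=\mu_\beta$, we have $N=E(\beta)/2$.

\subsection{A comparison principle}

\begin{lem}\label{l:monotone}
For $\mu=\mu_\beta$, problem \eqref{e:nu} has a minimizer whose trace is continuous and strictly decreasing on $[0,\pi/2]$.
\end{lem}

\begin{proof}
Write $P=\sin^2\theta$ and $p=\sin^2t$. We first show that
\begin{equation}\label{e:A}
0\le A(\theta)\coloneqq\pv\int_0^{\pi/2}\frac{\mu(t)}{P-p}\,dt\le\frac NP\qquad\text{a.e.}
\end{equation}
By the second identity in \eqref{e:pv}, we may replace $\mu(t)$ by $\mu(t)-\mu(\theta)$. The integrand is then nonnegative, which gives the lower bound. The function $\chi=\sin/U$ is nondecreasing by Lemma~\ref{l:shape}(b), so the first identity in \eqref{e:pv} gives
\[
N-PA(\theta)=\pv\int_0^{\pi/2}\frac{\mu(t)\,p}{p-P}\,dt=\int_0^{\pi/2}\mu(t)U(t)\sin t\,\frac{\chi(t)-\chi(\theta)}{p-P}\,dt+\frac{\pi\chi(\theta)U'(\theta)}{2\cos\theta}\ge0.
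\]

Expanding in the functions $\cos2n\theta$ shows that $1/\nu[\mu]$ is the largest eigenvalue of
\[
Gf(\theta)=-\frac1\pi\int_0^{\pi/2}\log\abs{P-p}\,\big(f(t)-\bar f\big)\mu(t)\,dt,\qquad\bar f=\frac1N\int_0^{\pi/2}f\mu\,dt.
\]
This operator is compact, self-adjoint, and nonnegative on $L^2(\mu\,d\theta)$ modulo constants, and its values are absolutely continuous functions. For $0<a<\pi/2$, we have a.e.
\[
\pi\frac{d}{dP}G\one_{(0,a)}=
\begin{dcases}
\frac{M(a)}NA(\theta)-\int_0^a\frac{\mu(t)}{P-p}\,dt,&\theta>a,\\
-\frac{N-M(a)}NA(\theta)-\int_a^{\pi/2}\frac{\mu(t)}{p-P}\,dt,&\theta<a.
\end{dcases}
\]
By \eqref{e:A}, both expressions are negative. By superposition, $G$ maps nonconstant nonincreasing functions to strictly decreasing ones. The nonincreasing functions form a closed cone with dense span, so one of them has a nonzero projection onto the top eigenspace. Its normalized iterates converge to a nonincreasing eigenfunction $\varphi$. Since $\varphi=\nu[\mu]G\varphi$ modulo constants, $\varphi$ is continuous and strictly decreasing.
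\end{proof}

\begin{lem}\label{l:compare}
Let $\mu_1=\mu_\beta$, and let $\mu_2$ be a positive continuous density with $\delta\coloneqq N_2-N_1>0$. Suppose that
\begin{equation}\label{e:compare}
q_1(m)-q_1(m')\le q_2(m+\delta)-q_2(m'),\qquad0<m'\le m<N_1.
\end{equation}
Then $\nu[\mu_2]<\nu[\mu_1]$.
\end{lem}

\begin{proof}
Write the trace of the minimizer $\varphi$ from Lemma~\ref{l:monotone} as $\Phi(\log\tan\theta)$, where $\Phi$ is bounded and strictly decreasing. The function $\tan z$ maps the half-strip $(0,\pi/2)\times(0,\infty)$ conformally onto the first quadrant, and its bottom onto the positive real axis. Dilating the quadrant, we obtain for every $a\in\R$ a function $\varphi_a$ with trace $\Phi(\log\tan\theta+a)$ and $D(\varphi_a)=D(\varphi)$.

For $0<m_0<N_1$, put
\[
a(m_0)=\inf_{0<m'\le m_0}\big(q_1(m')-q_2(m')\big),\qquad c(m_0)=\Phi(q_1(m_0)).
\]
The function $q_1-q_2$ has a finite limit at $0$ and tends to $+\infty$ at $N_1$, so $a(\cdot)$ is continuous and bounded. The $\mu_2$-mean of $\varphi_{a(m_0)}$ therefore stays in a compact subset of $(\inf\Phi,\sup\Phi)$, while $c(m_0)$ runs through this whole interval. Choose $m_0$ so that the mean equals $c(m_0)$, and write $a=a(m_0)$ and $c=c(m_0)$. By the definition of $a$ and by \eqref{e:compare},
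\begin{alignat*}{2}
q_2(m)+a&\le q_1(m)\le q_1(m_0),&\qquad&0<m\le m_0,\\
q_2(m+\delta)+a&\ge q_1(m)\ge q_1(m_0),&&m_0\le m<N_1.
\end{alignat*}
Discarding the positive contribution of $(m_0,m_0+\delta)$ and using the monotonicity of $\Phi$, we obtain
\[
\int_0^{\pi/2}(\varphi_a-c)^2\mu_2\,d\theta=\int_0^{N_2}\big(\Phi(q_2+a)-c\big)^2dm>\int_0^{N_1}\big(\Phi(q_1)-c\big)^2dm\ge\int_0^{\pi/2}\varphi^2\mu_1\,d\theta.
\]
Testing \eqref{e:nu} with a multiple of $\varphi_a-c$ proves the lemma.
\end{proof}

\subsection{Monotonicity of the competing eigenvalue}

\begin{prop}\label{p:nu}
The function $\nu$ is continuous on $(\pi,\infty)$, greater than one on $(\pi,2\pi]$, and strictly decreasing on $[2\pi,\infty)$.
\end{prop}

\begin{proof}
As $\beta'\to\beta$, any weak$^*$ limit point of $\mu_{\beta'}$ corresponds to a density $0\le\rho\le1$ on $(0,\beta)$ with $Q_\rho\ge0$ and mass $E(\beta)$. By Lemma~\ref{l:cell}(c), the limit point is $\mu_\beta$. Compactness of the trace then gives the continuity of $\nu$. For $\beta\le2\pi$, we have $\mu_\beta\le2$, with strict inequality on an interval. The constant density $2$ has $\nu[2]=1$, with eigenfunction $\cos2\theta$, and so $\nu(\beta)>1$.

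For the last claim, it suffices to apply Lemma~\ref{l:compare} to $\mu_i=\mu_{\beta_i}$ with $2\le b_1<b_2\le1.05\,b_1$. We verify its hypotheses in three steps. Put $m_1=b_1\ell_1=M_1(\ell_1)$.

\vspace{2mm}
\noindent\emph{Step 1: a lower bound for $\delta$.}
As a function of $z=e^{i(x+iy)/b}$, $\tilde u_\beta$ is harmonic on $\D$, bounded by one, and zero at the origin. The harmonic Schwarz lemma \cite[Chapter 6]{ABR} bounds such a function by $\frac4\pi\arctan\abs z$, so $u_\beta(x,b)\le4/(\pi e)$. If $u_\beta(x,0)=1$, it follows that
\[
\int_0^\infty(\del_yu_\beta)^2\,dy\ge\frac1b\Big(1-\frac4{\pi e}\Big)^2>\frac{0.28}b.
\]
Remove the slab $\abs{x-\beta/2}<h/2$ from the cell and join the remaining pieces, which match by symmetry. For small $h$, this gives $E(\beta-h)\le E(\beta)-0.28\,h/b$. By concavity,
\[
\delta=\frac{E(\beta_2)-E(\beta_1)}2\ge0.14\,\pi\,\frac{b_2-b_1}{b_2}\ge0.4\,\frac{b_2-b_1}{b_1}.
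\]
By Lemma~\ref{l:shape}(c), $\sin\ell_1\le2/\pi$ and
\[
b_1(\ell_1-\sin\ell_1\cos\ell_1)\le\frac4\pi\Big(\frac{\ell_1}{\sin\ell_1}-\cos\ell_1\Big)\le2\arcsin\frac2\pi-\frac4\pi\sqrt{1-\frac4{\pi^2}}=0.398\ldots.
\]
Therefore
\begin{equation}\label{e:delta}
\delta\ge(b_2-b_1)(\ell_1-\sin\ell_1\cos\ell_1)>0.
\end{equation}

\vspace{2mm}
\noindent\emph{Step 2: \eqref{e:compare} for $m\le m_1$.}
If $s=M_2(\theta)$, then $\theta\mu_2(\theta)\le s\le b_2\theta$, and so
\[
q_2'(s)=\frac2{\mu_2(\theta)\sin2\theta}\ge\frac1s\,\frac{2\theta}{\sin2\theta}\ge\frac{2/b_2}{\sin(2s/b_2)}=\frac d{ds}\log\tan\frac s{b_2}.
\]
Hence
\[
q_2(m+\delta)-q_2(m')\ge\log\frac{b_2\tan((m+\delta)/b_2)}{b_2\tan(m'/b_2)},\qquad\text{while}\qquad q_1(m)-q_1(m')=\log\frac{b_1\tan(m/b_1)}{b_1\tan(m'/b_1)}.
\]
The first denominator is at most the second, since $b_2>b_1$. To compare the numerators, put $\eta=b_1\tan(m/b_1)$. The derivative of $b\arctan(\eta/b)$ with respect to $b$ is $\vartheta-\sin\vartheta\cos\vartheta$, where $\vartheta=\arctan(\eta/b)\le\ell_1$ for $b\ge b_1$. By \eqref{e:delta}, $b_2\arctan(\eta/b_2)\le m+\delta$. So the first numerator is at least $\eta$, and \eqref{e:compare} holds.

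\vspace{2mm}
\noindent\emph{Step 3: \eqref{e:compare} for $m>m_1$.}
We show that $q_2(m+\delta)-q_1(m)$ is nondecreasing on $[m_1,N_1)$. This reduces \eqref{e:compare} to the case $m=\max(m',m_1)$, which is either trivial or covered by Step~2.

Define $\theta_1,\theta_2$ by $M_1(\theta_1)=m$ and $M_2(\theta_2)=m+\delta$. Since $b_2\ell_2\le m_1$, we have $\theta_i>\ell_i$. The functions $r_i(h)=\artanh(\cos\theta_i/\cos t_i(h))$ are positive and increasing. Formula \eqref{e:mu} and its integral over $(\theta_i,\pi/2)$ give
\begin{equation}\label{e:r}
\mu_i(\theta_i)\sin\theta_i\cos\theta_i=\frac{\sin^2\theta_i}\pi\int_0^1\sinh2r_i\,dh,\qquad N_1-m=\frac2\pi\int_0^1r_i\,dh,\qquad i=1,2.
\end{equation}
Thus $r_1$ and $r_2$ have the same integral. As $t_2\le t_1$, this forces $\theta_2\le\theta_1$. By Lemma~\ref{l:slide}, $\tanh r_1/\tanh r_2$ is nondecreasing. So there is $h_0$ such that $r_1\le r_2$ on $(0,h_0)$ and $r_1\ge r_2$ on $(h_0,1)$. By convexity,
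\[
\int_0^1(\sinh2r_1-\sinh2r_2)\,dh\ge2\int_0^1\big(\cosh2r_2-\cosh2r_2(h_0)\big)(r_1-r_2)\,dh\ge0.
\]
The first quantity in \eqref{e:r} equals $1/q_1'(m)$ for $i=1$ and $1/q_2'(m+\delta)$ for $i=2$. We conclude that $q_2'(m+\delta)\ge q_1'(m)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:odd}}

\begin{proof}[Proof of Theorem~\ref{t:main}.]
If $\nu(\beta_\alpha)\ge1$, then Proposition~\ref{p:spectrum} with $k=2$ and \eqref{e:HPS} give $\beta_\alpha/\pi\le2/\alpha$, that is, $E(\beta_\alpha)\le2\pi$. By \eqref{e:Elower}, $E(15\pi)>6.32>2\pi$, so $\nu(15\pi)<1$. By Proposition~\ref{p:nu}, there is a unique $\beta_*\in(2\pi,15\pi)$ with $\nu(\beta_*)=1$. Moreover, $\nu>1$ on $(\pi,\beta_*)$ and $\nu<1$ on $(\beta_*,\infty)$. Proposition~\ref{p:sixteen} shows that $\beta_*>16$.

Put $\alpha_*=E(\beta_*)/\beta_*$. By Lemma~\ref{l:cell}(a), $\nu(\beta_\alpha)-1$ has the sign of $\alpha-\alpha_*$, and
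\[
\frac2{15}<\frac{E(15\pi)}{15\pi}<\alpha_*<\frac{E(16)}{16}<\frac{5.315}{16}<\frac13.
\]
Parts (1) and (2) now follow from Theorem~\ref{t:bound}, Proposition~\ref{p:spectrum}(a)--(b), and the identity $\sigma_{k,\alpha}^\triangle=\lambda_{k,\alpha}^\triangle$ of \cite[Theorem 1.3]{KOTV}. If $\alpha<\alpha_*$, Proposition~\ref{p:spectrum}(c) excludes the only possible case of equality in Theorem~\ref{t:bound}. The maximum is attained \cite[Theorem 1.1]{KOTV}, so $\lambda_{k,\alpha}^\triangle<k\beta_\alpha/2\pi$. Proposition~\ref{p:necessary} then gives the rest of (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:odd}.]
The lower bound is Proposition~\ref{p:spectrum}(a). For a maximizer $\rho$ of $\lambda_k$, Theorem~\ref{t:main}(1) gives $\lambda_k(\rho)\le\lambda_{k+1}(\rho)\le\frac{k+1}2\lambda_{2,\alpha}^\triangle$. If the second inequality is an equality, then $\rho$ is a rotation of $\rho_{k+1,\alpha}$, and the first is strict by Theorem~\ref{t:main}(2).
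\end{proof}

\appendix
\section{An explicit bound for the threshold}\label{a:sixteen}
The following estimate is used only to show that $\alpha_*<1/3$.

\begin{prop}\label{p:sixteen}
We have $\nu(16)>1$.
\end{prop}

\begin{proof}
We apply Lemma~\ref{l:compare} with $\mu_1=\mu_{16}$ and $\mu_2=2$, for which $\nu[\mu_2]=1$, $N_2=\pi$, and $q_2(m)=\log\tan(m/2)$. Here $b=16/\pi$. By \eqref{e:Eupper}, $N_1<2.658$, so $\delta=\pi-N_1>0.48$. Write $s=\sin\theta$ and put
\[
B(\theta)=2\arctan(3\tan\theta),\qquad B'(\theta)=\frac6{1+8s^2}.
\]
It suffices to show that
\begin{equation}\label{e:sandwich}
M_1\le B\le M_1+\delta\qquad\text{on }(0,\pi/2).
\end{equation}
Indeed, \eqref{e:sandwich} gives $q_2(m)\le q_1(m)+\log3\le q_2(m+\delta)$ for all $m$, which implies \eqref{e:compare}.

\vspace{2mm}
\noindent\emph{The first inequality.}
Let $\theta_0=0.275$. The function $B$ is concave, and $B(\theta_0)>1.404>b\theta_0$. Hence $B\ge b\theta\ge M_1$ on $(0,\theta_0]$. For $\theta\ge\theta_0$, we have $s>1/b$, so Lemma~\ref{l:shape}(c) gives
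\[
M_1(\theta)\le2.658-\frac2\pi\log\cot\frac\theta2.
\]
The right side is less than $1.4$ at $\theta_0$. Its derivative $2/(\pi s)$ is at most $B'$, because $8s+1/s\le9<3\pi$ for $1/8\le s\le1$. So it stays below $B$.

\vspace{2mm}
\noindent\emph{The second inequality.}
By Lemma~\ref{l:shape}, $\ell\ge1/b$ and $\sin t(h)\le h/4$. For $\theta\le1/b$, we have $B-M_1\le(6-b)\theta<0.18$. For $\theta\ge1/b$ and $s\le2/7$, we have $M_1\ge1$ and $B\le2\arctan(2/\sqrt5)<1.46$. In both cases $B-M_1<\delta$. For $s\ge2/7$, \eqref{e:mu} gives
\[
(1+8s^2)\mu_1(\theta)\le\frac2\pi(1+8s^2)\int_0^1\frac{s\,dh}{s^2-h^2/16}=\frac8\pi(1+8s^2)\artanh\frac1{4s}.
\]
The right side is a series in $s,s^{-1},s^{-3},\dots$ with positive coefficients, so it is convex in $s$. It is less than $5.71$ at $s=2/7$ and less than $5.86$ at $s=1$. Hence $\mu_1<B'$ on this range, and $B-M_1$ increases there to its final value $\delta$.
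\end{proof}

\end{document}
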